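\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator*{\avg}{avg}

\title{C-HPS: Corrected Hard Preference Sampling for Near-Optimal\\ Reward Estimation from Two Responses per Prompt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preference data often rank $n$ responses to each prompt, but a training loss can afford only a few of them. Hard Preference Sampling (HPS) uses two. Its stated estimation error is of order $ne^{\Delta}\sqrt{d/m}$ for $m$ prompts, $d$ parameters and reward range $\Delta$. We introduce Corrected HPS (C-HPS), which keeps at most two responses per prompt and has error
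\[
\sqrt{\frac dm\Big(1+\frac{e^{\Delta}}{n}\Big)}
\]
up to a logarithm and a factor $1+\Delta$. Longer lists now help, and the exponential factor disappears once $n\ge e^{\Delta}$. With $k$ responses per prompt, the $1$ under the root becomes $1/k$. The bound holds for nonlinear rewards, on every fixed design, with no minimum sample size and no auxiliary reward model. For $d\ge n$, we prove that the rate under the root is optimal up to logarithms among all one-pass samplers. Every method that uses only the winners, or that chooses its pair before seeing the ranking, must pay the exponential factor. We also show that the original HPS loss is inconsistent under the Plackett--Luce model, so a correction is necessary.
\end{abstract}

\section{Introduction}

Language models are aligned by fitting a reward, explicit or implicit, to ranked responses \citep{dpo}. The Plackett--Luce (PL) loss uses every response in a ranking, and each evaluation of it costs a pass of the model over all of them. The Bradley--Terry (BT) loss uses one pair and discards the rest of the list. It is natural to ask how much of the information in a ranking can be preserved by a well-chosen pair.

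\citet{hps} proposed HPS, which pairs the winner with a dispreferred response sampled in favor of high estimated reward. Their main theorem concerns $m$ prompts with $n$ responses each and a smooth reward with $d$ parameters and range $\Delta$. It states an error of order $ne^{\Delta}\sqrt{d/m}$ for HPS and $n^2e^{2\Delta}\sqrt{d/m}$ for the PL loss. Both bounds worsen as the list grows, and both are exponential in $\Delta$. The second feature matters for safety data, where helpful and harmful responses are far apart in reward. Other work shows that long rankings help when the whole list enters the loss \citep{hajek,lee}. We show that they also help when only two responses do.

\medskip\noindent\textbf{Contributions.}
First, we give a sampler and a loss, C-HPS. The sampler looks throughout the ranking for pairs whose order is surprising under the current reward estimate. The loss is a BT loss with an offset that exactly cancels the selection bias. Without such a correction the HPS loss is inconsistent (Proposition~\ref{prop:bias}).

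Second, with at most $k$ responses per prompt, C-HPS has squared error of order $(d/m)(1/k+e^{\Delta}/n)$, up to the factors listed in Table~\ref{tab} (Theorem~\ref{thm:upper}). This follows from an instance-wise bound that does not involve $\Delta$ at all.

Finally, we prove lower bounds (Theorem~\ref{thm:lower}). Both terms of the rate are necessary up to logarithms. Methods that use only the winner, or a pair chosen in advance, have squared error at least of order $e^{\Delta}d/m$. C-HPS improves on this barrier by a factor of order $\min\{n,e^{\Delta}\}$, up to a logarithm, with two responses per prompt.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Responses & Squared error $\div\,(d/m)$ & Reference\\
\midrule
PL loss & $n$ & $n^4e^{4\Delta}$ & \citet{zhu,hps}\\
HPS & $2$ per step & $n^2e^{2\Delta}$ (stated) & \citet{hps}\\
Winner only, or preselected pair & any, or $2$ & at least $e^{\Delta}$ & Theorem~\ref{thm:lower}(b)\\
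PL loss & $n$ & $e^{\Delta}/n$ & Proposition~\ref{prop:pl}\\
\textbf{C-HPS} & $k\ge2$ & $1/k+e^{\Delta}/n$ & Theorem~\ref{thm:upper}\\
Any one-pass sampler, $d\ge n$ & $k\ge2$ & at least $1/k+e^{\Delta}/n$ & Theorem~\ref{thm:lower}(a,c)\\
\bottomrule
\end{tabular}
\caption{Worst-case rates for large $m$, omitting logarithms. The C-HPS row is for the truncated error $\Err$ of Section~\ref{sec:prelim}. For the untruncated error it is multiplied by $(1+\Delta)^2$.}
\label{tab}
\end{table}

\section{Related Work}

For linear rewards, \citet{zhu} bounded the error of the PL estimator, and \citet{hps} build on their argument. \citet{hajek} had shown that long rankings help when each item has its own parameter. They also used the fact that disjoint pairs in a PL ranking have independent outcomes, as we do. \citet{goswami} recently bounded the Fisher information of a ranking from below by $1/(n-1)$ times that of all its pairs, without a finite-sample rate. For $k=n$, the weights in our instance-wise bound agree with his up to constants.

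In online learning, \citet{lee} obtain a gain in the list length for linear rewards and move the exponential factor to a lower-order term. \citet{chen} avoid that factor through exploration. These algorithms choose which responses are labeled, whereas our lists are given. MASS-DPO \citep{mass} selects a few negatives for each preferred response by optimal design, with guarantees for log-linear policies. Like HPS, it compares only the winner with the other responses.

The closest method to ours is local case-control sampling for logistic regression \citep{fh}; see also \citet{wk}. The idea of keeping surprising labels and correcting with an offset is due to that line of work, whose guarantees are asymptotic and use a pilot estimate. Offsets also appear in the DPO variant of \citet{odpo}, where they serve as margins. We add a hard cap per prompt, a sampling rate that equalizes information across reward gaps, and a finite-sample analysis for nonlinear rewards that needs no pilot.

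Our proofs use the exponential Hellinger argument for likelihood and Gibbs estimators \citep{zhang}. Predicting with a posterior median recalls probabilistic bisection \citep{horstein}. The lower bound for samplers follows the Fisher information method of \citet{bho}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Preference Model.}
The prompts $x_1,\dots,x_m$ and their responses $y_{i1},\dots,y_{in}$, with $n\ge2$, are fixed and arbitrary. We call them the design. The rankings $\tau_i$ are independent and follow the PL model with reward $r_{\theta^*}$. Equivalently, response $y_{ia}$ has an independent exponential clock of rate $\exp r_{\theta^*}(x_i,y_{ia})$, and responses are ranked in the order in which their clocks ring.

A \emph{pair} is a triple $p=(i,a,b)$ with $a<b$. Its reward gap is
\[
g_p(\theta)=r_\theta(x_i,y_{ia})-r_\theta(x_i,y_{ib}),\qquad g_p^*=g_p(\theta^*).
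\]
Its outcome $o_p$ is $+1$ if $y_{ia}$ is ranked above $y_{ib}$, and $-1$ otherwise. With $\sigma(z)=1/(1+e^{-z})$, the clocks show that $\Pr(o_p=o)=\sigma(og_p^*)$ and that disjoint pairs have independent outcomes.

\medskip\noindent\textbf{Training Losses.}
The PL estimator $\theta_{\rm PL}$ minimizes the negative log-likelihood of the rankings. Given an estimated reward $r_{\rm est}$ and $\gamma>0$, the HPS estimator minimizes the average over prompts of
\begin{equation}\label{eq:hps}
-\log\frac{e^{r_\theta(x,y_{\tau(1)})}}{e^{r_\theta(x,y_{\tau(1)})}+N\sum_{y\ne y_{\tau(1)}}q(y)e^{r_\theta(x,y)}},\qquad q(y)\propto e^{\gamma r_{\rm est}(x,y)},
\end{equation}
where $q$ is a distribution on the dispreferred responses. Equation (8) of \citet{hps} has $N=n-1$. Their equation (10), with a uniform base distribution, has $N=1$.

\medskip\noindent\textbf{Estimation Error.}
Let $\avg_p$ denote the average over all $m\binom n2$ pairs, and let $\varphi(z)=\min\{1,z^2\}$. We use
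\[
\Err_2(\theta)=\avg_p\,(g_p(\theta)-g_p^*)^2,\qquad \Err(\theta)=\avg_p\,\varphi(g_p(\theta)-g_p^*).
\]
For linear rewards, $\Err_2(\theta)$ is exactly the quantity $\|\theta-\theta^*\|^2_{\Sigma_{\mathcal D}}$ of \citet{hps}, where $\Sigma_{\mathcal D}=\avg_p\nabla g_p\nabla g_p^\top$. For nonlinear rewards, their definition leaves open where the gradients are evaluated. The identity remains exact if each $\nabla g_p$ is averaged over the segment from $\theta^*$ to $\theta$. Throughout, $C$ and $c$ denote positive absolute constants.

\section{Methodology}

\noindent\textbf{Task Definition.}
Fix a budget $2\le k\le n$. A \emph{one-pass $k$-sampler} visits the prompts in order. At each prompt it outputs an ordered list of at most $k$ responses, with their ranks if it wishes. It may use the design, a random seed, the current ranking and its earlier outputs. The estimator then sees the design, the seed and the outputs. The goal is to make $\Err$ small. The case $k=2$ has the same cost per loss evaluation as a sampled step of HPS.

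\subsection{Motivation: Analysis of the HPS Loss}

\noindent\textbf{Selection Bias.}
The loss \eqref{eq:hps} favors strong negatives but does not account for having done so. It therefore underestimates their rewards.

\begin{proposition}\label{prop:bias}
Let $n=3$, and let every prompt have rewards $(\theta,0,0)$, with $\theta\in[-1,1]$ and $\theta^*=1/2$. Let $r_{\rm est}=r_{\theta^*}$, $\gamma>0$ and $N\in\{1,2\}$. There is $b>0$ such that, almost surely, the HPS estimator is at most $\theta^*-b$ for all large $m$.
\end{proposition}

The proof is in Appendix~\ref{app:bias}. Here $\Sigma_{\mathcal D}=2/3$, so the HPS half of Theorem~1 of \citet{hps} does not hold as stated for PL rankings.

\medskip\noindent\textbf{Information Below the Winner.}
Suppose that half of the responses are helpful and half are harmful, with reward gap $\Delta$. The winner is harmful with probability about $e^{-\Delta}$, so the winners say little about the size of the gap. The same is true of a pair chosen in advance. But a random matching of the list contains about $ne^{-\Delta}/4$ pairs in which a harmful response beats a helpful one. When $n\ge e^{\Delta}$, a sampler has a constant chance of finding such an upset at every prompt.

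\subsection{Corrected Hard Preference Sampling}

Set
\[
J=\lfloor n/2\rfloor,\qquad K=\lfloor k/2\rfloor,\qquad \lambda=1/\lceil J/K\rceil,\qquad \rho(z)=\min\{\lambda,\sigma(-|z|)\}.
\]
For each prompt, draw an independent uniformly random matching of $J$ disjoint pairs. Split it into $K$ blocks of at most $1/\lambda$ pairs. List the blocks, prompt by prompt, as $Q_1,\dots,Q_T$, where $T=mK$. In round $t$, do the following.
\begin{enumerate}
\item \emph{Predict.} Before looking at the outcomes in $Q_t$, choose a predicted gap $s_p$ for each $p\in Q_t$.
\item \emph{Flag.} Flag each $p\in Q_t$ independently with probability $\rho(s_p)/\sigma(o_ps_p)$, which is at most $1$.
\item \emph{Keep.} If some pair is flagged, keep one flagged pair $p$ uniformly at random, and set
\begin{equation}\label{eq:loss}
\ell_t(\theta)=-\log\sigma\big(o_p\,(g_p(\theta)-s_p)\big).
\end{equation}
Otherwise set $\ell_t=0$.
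\end{enumerate}
Let $L_t=\ell_1+\dots+\ell_t$. The C-HPS estimator $\hat\theta$ is any minimizer of $L_T$ over the parameter set $\Theta$.

The flagging probability is inversely proportional to the predicted probability of the observed outcome. If the prediction is correct, a kept pair is therefore equally likely to have either order. The loss \eqref{eq:loss} then operates where the logistic function is most curved, however large the gap is.

\medskip\noindent\textbf{Choosing the Predictions.}
We consider two rules.
\begin{itemize}
\item \emph{Self-scoring.} Let $\pi_t$ be the distribution on $\Theta$ with density proportional to $e^{-L_{t-1}(\theta)/2}$. Draw an odd number $M$ of independent parameters from $\pi_t$, and let $s_p$ be the median of their gaps on $p$.
\item \emph{Fixed scoring.} Let $s_p$ be the gap of $p$ under a given reward $r_{\rm est}$, as is available in HPS.
\end{itemize}
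Under either rule, the predictions can be recomputed from the seed and the earlier kept pairs. Hence C-HPS is a one-pass $k$-sampler. A discarded response is scored in one round and never evaluated again.

\section{Theoretical Analysis}

We first bound the error of C-HPS, and then show that the bound is nearly optimal.

\subsection{Sample Complexity Analysis}

\begin{assumption}\label{ass}
\textbf{a)} The set $\Theta\subset\mathbb R^d$ is compact and convex with nonempty interior. It lies in the ball $\|\theta\|_2\le B$ and contains $\theta^*$.
\textbf{b)} On $\Theta$ we have $|r_\theta(x,y)|\le\alpha_0$ and $\|\nabla r_\theta(x,y)\|_2\le\alpha_1$, where $\alpha_1>0$.
\end{assumption}

When $\Theta$ is the ball, this is the assumption of \citet{hps} without their bound on the Hessian. For $\delta\in(0,1)$ write
\[
\Delta=2\alpha_0,\qquad \Gamma=d\log(1+2B\alpha_1mn)+\log(4/\delta).
\]

\begin{theorem}\label{thm:upper}
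Let Assumption~\ref{ass} hold and let $2\le k\le n$.

\textbf{a)} With self-scoring and $M\ge8\log(4mn/\delta)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:inst}
\avg_p\ \min\big\{k,\ ne^{-|g_p^*|}\big\}\ \varphi\big(g_p(\hat\theta)-g_p^*\big)\le C\,\frac{\Gamma}{m}.
\end{equation}
In particular,
\begin{equation}\label{eq:worst}
\Err(\hat\theta)\le C\,\frac\Gamma m\Big(\frac1k+\frac{e^\Delta}{n}\Big),\qquad
\Err_2(\hat\theta)\le C(1+\Delta)^2\,\frac\Gamma m\Big(\frac1k+\frac{e^\Delta}{n}\Big).
\end{equation}

\textbf{b)} With fixed scoring, suppose that $|s_p-g_p^*|\le\epsilon$ for all pairs. Then the same bounds hold with $Ce^{2\epsilon}$ in place of $C$. The algorithm need not know $\epsilon$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Bound \eqref{eq:inst} does not involve $\alpha_0$. It says that the pairs with true gap up to $\log(n/k)$ receive the same guarantee as exact ties. For $k=2$, bound \eqref{eq:worst} replaces the squared-error factor $n^2e^{2\Delta}$ of \citet{hps} by $(1+\Delta)^2(1+e^\Delta/n)$, at the price of the logarithm in $\Gamma$. Part (b) needs only a coarse $r_{\rm est}$: the error tends to zero even though $\epsilon$ stays fixed.

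The main difficulty in part (a) is that a wrong prediction makes ordinary outcomes look surprising. Such pairs can use up the budget and crowd out the rare upsets. We show that whenever this happens, the kept pair carries a constant amount of evidence against a quarter of the mass of $\pi_t$. The total amount of such evidence is $O(\Gamma)$.

The proof uses the $M$ draws only to ensure that
\begin{equation}\label{eq:quart}
\pi_t\big(g_p(\theta)\le s_p\big)\ge\tfrac14\quad\text{and}\quad\pi_t\big(g_p(\theta)\ge s_p\big)\ge\tfrac14\qquad\text{for all $t$ and all }p\in Q_t.
\end{equation}
For linear rewards, $L_t$ is convex and $\pi_t$ is log-concave. A log-concave distribution gives mass at least $1/e$ to every closed half-space containing its mean \citep{lv}. In that case one may take $s_p$ to be the gap at the mean of $\pi_t$, which needs only one score per response.

As a benchmark, we record what the standard Hellinger argument gives for the PL loss. The gain in $n$ is known in linear models \citep{hajek,lee}.

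\begin{proposition}\label{prop:pl}
Under Assumption~\ref{ass}, with probability at least $1-\delta$, we have $\Err_2(\theta_{\rm PL})\le C\,\Gamma e^{\Delta}/(mn)$.
\end{proposition}

Thus, when $n\le e^\Delta$, two responses per prompt give the same bound on $\Err$ as all $n$ responses.

\subsection{Lower Bound Analysis}

\begin{theorem}\label{thm:lower}
Let $m\ge d$, $2\le k\le n$ and $\alpha_0\ge1$. For each of (a)--(c), there are a design and an affine reward family satisfying Assumption~\ref{ass}, with $\alpha_1=1$ and $B=\sqrt d/2$, for which the following holds.

\textbf{a)} Every estimator, even one that uses all rankings in full, has
\[
\sup_{\theta^*}\E\,\Err(\hat\theta)\ge c\min\Big\{1,\ \frac dm\cdot\frac{e^\Delta}{n\,(1+\min\{\Delta,\log n\})}\Big\}.
\]

\textbf{b)} Suppose that the estimator uses only the winner of each prompt. Alternatively, suppose that it uses only the outcome of one pair per prompt, chosen (possibly adaptively) before that prompt's ranking is seen. Then
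\[
\sup_{\theta^*}\E\,\Err(\hat\theta)\ge c\min\{1,\ de^\Delta/m\}.
\]

\textbf{c)} If $d\ge n$, every estimator based on a one-pass $k$-sampler has
\[
\sup_{\theta^*}\E\,\Err(\hat\theta)\ge c\min\Big\{1,\ \frac{d}{mk\log^2n}\Big\}.
\]
These bounds hold even if a reward $r_{\rm est}$ with $\epsilon\le1$ is supplied.

\textbf{d)} For $d=1$, $n=2$ and all large $m$, there is a smooth nonlinear family with $\alpha_0=\alpha_1=B=1$ and $|\partial_\theta^2r_\theta|\le1$ on which every estimator has $\sup_{\theta^*}\E\,\Err(\hat\theta)\ge c(\log m)/m$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Since $\Err\le\Err_2$, all four bounds also apply to $\Err_2$.

Take $\delta=1/(mn)$ in Theorem~\ref{thm:upper}. For $d\ge n$, parts (a) and (c) then show that the worst-case value of $\E\,\Err$ for C-HPS is optimal among one-pass $k$-samplers, up to a factor $O(\log(mn)\log^2n)$ at these values of $B$ and $\alpha_1$. For $n\le ke^\Delta$ and any $d\le m$, part (a) alone shows that it is optimal up to logarithms among all estimators.

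Part (b) shows that no other choice of negatives for the winner can remove the exponential factor, and neither can active selection of a pair. Part (d) shows that the factor $\log m$ in $\Gamma$ cannot be dropped, even under the full assumption of \citet{hps}.

\section{Conclusion}

Hard sampling can make two responses far more informative than a pair chosen in advance. To achieve this, the sampler must look below the winner, and the loss must account for the selection. The resulting squared error is $(d/m)(1/k+e^\Delta/n)$ up to logarithms in the truncated sense, and both terms are necessary.

\medskip\noindent\textbf{Limitations.}
Our upper and lower bounds differ by logarithms, and by a further factor $(1+\Delta)^2$ for $\Err_2$. The lower bound for the $1/k$ term assumes $d\ge n$. Like \citet{hps}, we analyze a global minimizer of a possibly nonconvex loss. Self-scoring also requires samples from $\pi_t$, which may be hard to obtain for neural rewards; fixed scoring does not. We assume that the PL model is correct, and we report no experiments.

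\appendix

\section{Analysis of the HPS Loss}\label{app:bias}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
Put $w=e^{\theta^*}>1$ and $q=w^\gamma/(1+w^\gamma)>1/2$. With probability $w/(w+2)$ the first response wins, and the loss is $\log(1+Ne^{-\theta})$. Otherwise the loss is $\log(1+N(qe^\theta+1-q))$. Both functions are convex. The derivative of the expected loss at $\theta^*$ is
\[
\frac{Nw}{w+2}\left[\frac{2q}{1+N(qw+1-q)}-\frac1{w+N}\right].
\]
This has the sign of $6q-3$ when $N=2$ and the sign of $q(w+3)-2$ when $N=1$, so it is positive. By continuity, the derivative is also positive at $\theta^*-b$ for some $b\in(0,1)$. By the strong law of large numbers, the empirical derivative at that point is eventually positive. Convexity then places every minimizer to its left.
\end{proof}

\section{Sample Complexity Analysis}\label{app:upper}

\subsection{Auxiliary Lemmas}

We repeatedly use $\varphi(z+z')\le2\varphi(z)+2\varphi(z')$. Let
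\[
h(u,v)=1-\sum_{o=\pm1}\sqrt{\sigma(ou)\sigma(ov)}
\]
be the squared Hellinger distance between the Bernoulli laws with logits $u$ and $v$.

\begin{lemma}\label{lem:h}
The function $\sqrt h$ is a metric, and $h(u,v)$ increases as $u$ moves away from $v$. Moreover,
\[
h(u,v)\ge\frac{\sigma'(v)}{27}\,\varphi(u-v),\qquad\text{and}\qquad h(u,v)\ge\frac{e^{-\Delta}}{40}(u-v)^2\quad\text{if }|u|,|v|\le\Delta.
\]
\end{lemma}

\begin{proof}
Let $\vartheta(u)=\arctan e^{u/2}\in(0,\pi/2)$. Then $\sin\vartheta(u)=\sqrt{\sigma(u)}$ and $\cos\vartheta(u)=\sqrt{\sigma(-u)}$, so $h(u,v)=1-\cos(\vartheta(u)-\vartheta(v))$. Thus $\sqrt{2h}$ is the length of a chord of the unit circle, which gives the first two claims.

Next, $1-\cos x\ge4x^2/\pi^2$ for $|x|\le\pi/2$, and $\vartheta'=\frac12\sqrt{\sigma'}$. Since $\log\sigma'$ is $1$-Lipschitz, $\sigma'(z)\ge\sigma'(v)/e$ for $|z-v|\le1$. Hence $h(u,v)\ge\sigma'(v)\varphi(u-v)/(e\pi^2)$, and $e\pi^2<27$. The last bound follows in the same way from $\sigma'\ge e^{-\Delta}/4$ on $[-\Delta,\Delta]$.
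\end{proof}

Let $\mathcal F_t$ be generated by all matchings and blocks, everything drawn or observed in rounds before $t$, and the predictions of round $t$. The pairs of $Q_t$ involve clocks not used in earlier rounds. Given $\mathcal F_t$, their outcomes are therefore independent, with $\Pr(o_p=o\mid\mathcal F_t)=\sigma(og_p^*)$.

For $p\in Q_t$, let $\mu_p$ and $\nu_p$ be the probabilities, given $\mathcal F_t$, that $p$ is flagged and that $p$ is kept. Put $v_p=g_p^*-s_p$ and $\Lambda_t=\sum_{p\in Q_t}\mu_p$.

\begin{lemma}\label{lem:law}
For $p\in Q_t$,
\[
\rho(g_p^*)\le\mu_p\le2\lambda e^{|v_p|},\qquad \nu_p\ge\frac{\mu_p}{1+\Lambda_t}.
\]
Given $\mathcal F_t$ and that $p$ is kept, $o_p=o$ with probability $\sigma(ov_p)$.
\end{lemma}

\begin{proof}
All probabilities are conditional on $\mathcal F_t$. We have
\begin{equation}\label{eq:flag}
\Pr(o_p=o,\ p\text{ is flagged})=\rho(s_p)\,\frac{\sigma(og_p^*)}{\sigma(os_p)}.
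\end{equation}
Since $\log\sigma$ is $1$-Lipschitz, each of the two fractions is at most $e^{|v_p|}$. This gives the upper bound on $\mu_p$.

For the lower bound, suppose first that $\rho(s_p)=\lambda$. One of the two fractions is at least $1$, so $\mu_p\ge\lambda$. Otherwise $\rho(s_p)=\sigma(-|s_p|)$, and one of the two outcomes is flagged with certainty. That outcome has probability at least $\sigma(-|g_p^*|)$.

The ratio of \eqref{eq:flag} at $o=1$ to its value at $o=-1$ is $e^{v_p}$. The number $R$ of other flagged pairs in $Q_t$ is independent of the outcome and the flag of $p$. A flagged pair $p$ is thus kept with probability $\E[1/(1+R)]$, whatever its outcome. This proves the last claim, and Jensen's inequality gives the bound on $\nu_p$.
\end{proof}

For every pair $p$, define $Y_p(\theta)=\rho(g_p^*)\,\varphi(g_p(\theta)-g_p^*)\in[0,\lambda]$. Define also
\[
I_t(\theta)=\sum_{p\in Q_t}\nu_p\,h\big(g_p(\theta)-s_p,\ v_p\big),\qquad I_t^0=\sum_{p\in Q_t}\nu_p\,h(0,v_p).
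\]
These measure the evidence in round $t$ against $\theta$ and against the predictions. The next lemma shows that the cap of one pair per block loses only a constant factor, however wrong the predictions are.

\begin{lemma}\label{lem:block}
For every $\theta\in\Theta$ and any predictions,
\[
\sum_{p\in Q_t}Y_p(\theta)\le5184\,\big(I_t(\theta)+I_t^0\big).
\]
If $|v_p|\le\epsilon$ for all $p\in Q_t$, then also $\sum_{p\in Q_t}Y_p(\theta)\le324\,e^{2\epsilon}I_t(\theta)$.
\end{lemma}

\begin{proof}
Put $u_p=g_p(\theta)-s_p$, so that $u_p-v_p=g_p(\theta)-g_p^*$. Put $\iota_p=h(u_p,v_p)+h(0,v_p)$ and $S=\sum_{p\in Q_t}\mu_p\iota_p$. By Lemma~\ref{lem:h}, $\varphi(z)\le108\,h(z,0)$ for all $z$. The triangle inequality gives
\[
\varphi(u_p-v_p)\le216\big(h(u_p,0)+h(v_p,0)\big)\le216\big(2h(u_p,v_p)+3h(v_p,0)\big)\le648\,\iota_p.
\]
Since $\mu_p\ge\rho(g_p^*)$, it follows that $S\ge S_0:=\frac1{648}\sum_{p\in Q_t}Y_p(\theta)$. Also $S_0\le1/648$, because $\lambda|Q_t|\le1$.

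We now bound $\Lambda_t$ in terms of $S$. If $|v_p|\le1$, then $\mu_p\le6\lambda$. If $|v_p|>1$, then $\iota_p\ge1/108$, so $\mu_p\le108\,\mu_p\iota_p$. Hence $\Lambda_t\le6+108S$. By Lemma~\ref{lem:law} and the monotonicity of $x/(7+108x)$,
\[
I_t(\theta)+I_t^0\ge\frac{S}{1+\Lambda_t}\ge\frac{S}{7+108S}\ge\frac{S_0}{7+108S_0}\ge\frac{S_0}{8}.
\]
This is the first claim.

For the second, Lemma~\ref{lem:law} gives $1+\Lambda_t\le3e^\epsilon$, so $\nu_p\ge\rho(g_p^*)/(3e^\epsilon)$. Since $\sigma'(v_p)\ge e^{-\epsilon}/4$, Lemma~\ref{lem:h} gives $h(u_p,v_p)\ge e^{-\epsilon}\varphi(u_p-v_p)/108$. Multiply these bounds and sum over $p$.
\end{proof}

The last lemma passes from the matched pairs to all pairs.

\begin{lemma}\label{lem:match}
Give the pairs $\{a,b\}$ of an $n$-element set fixed weights $Y_{ab}\in[0,1]$. A uniformly random matching $\mathcal M$ with $\lfloor n/2\rfloor$ pairs satisfies
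\[
\E\exp\Big(-\sum_{\{a,b\}\in\mathcal M}Y_{ab}\Big)\le\exp\Big(-\frac1{4n}\sum_{a<b}Y_{ab}\Big).
\]
\end{lemma}

\begin{proof}
If $n$ is odd, add a vertex whose pairs have weight zero, so that $\mathcal M$ becomes a uniform perfect matching. Reveal it as follows. At step $j$, consider the graph on the remaining vertices. Take a vertex of largest weighted degree $D_j$ in this graph, reveal its partner, and remove both.

The partner is uniform among at most $n$ remaining vertices. So the revealed weight $w_j$ has conditional mean $\bar w_j\ge D_j/n$. The removal deletes total weight at most $2D_j$, and all weight is deleted eventually. Therefore, for every realization,
\[
\sum_{a<b}Y_{ab}\le2\sum_jD_j\le2n\sum_j\bar w_j.
\]
Since $e^{-w}\le1-w/2$ on $[0,1]$, the conditional mean of $e^{-w_j}$ is at most $e^{-\bar w_j/2}$. Hence $\E\exp\sum_j(\bar w_j/2-w_j)\le1$. Combining this with the display proves the lemma.
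\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Discretization.}
Let $\eta=1/(\alpha_1mn)$ and $D=d\log(1+2B/\eta)$, so that $\Gamma=D+\log(4/\delta)>1$. Fix an $\eta$-net $\mathcal N\subset\Theta$ with $|\mathcal N|\le e^D$. Moving $\theta$ by at most $\eta$ changes each gap by at most $2/(mn)$. It changes $L_T$ by at most $1$, since $T\le mn/2$ and $\log\sigma$ is $1$-Lipschitz. Let $\tilde\theta\in\mathcal N$ be within $\eta$ of $\hat\theta$. Then $L_T(\tilde\theta)\le L_T(\theta^*)+1$.

\paragraph{Evidence against the estimator.}
Put $X_t(\theta)=\exp\big(-\frac12(\ell_t(\theta)-\ell_t(\theta^*))\big)$. The conditional law in Lemma~\ref{lem:law} gives
\begin{equation}\label{eq:mart}
\E[X_t(\theta)\mid\mathcal F_t]=1-I_t(\theta)\le e^{-I_t(\theta)}.
\end{equation}
So $\prod_tX_t(\theta)e^{I_t(\theta)}$ has mean at most $1$ for each fixed $\theta$. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
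\[
\sum_tI_t(\theta)\le\tfrac12\big(L_T(\theta)-L_T(\theta^*)\big)+\Gamma\qquad\text{for all }\theta\in\mathcal N.
\]
On this event,
\begin{equation}\label{eq:A}
\sum_tI_t(\tilde\theta)\le\Gamma+\tfrac12.
\end{equation}

\paragraph{Evidence against the predictions.}
This step is needed only for self-scoring. The distribution $\pi_1$ is uniform on $\Theta$. Put
\[
W_t=\int\prod_{j\le t}X_j\,d\pi_1,\qquad W_0=1,\qquad \bar I_t=\int I_t\,d\pi_t.
\]
Then $W_t/W_{t-1}=\int X_t\,d\pi_t$, which has conditional mean $1-\bar I_t$ by \eqref{eq:mart}. Hence $\E[W_Te^{\sum_t\bar I_t}]\le1$.

Let $\beta=1/(1+2B/\eta)$. The set $(1-\beta)\theta^*+\beta\Theta$ is contained in $\Theta$, lies within $\eta$ of $\theta^*$, and has $\pi_1$-mass $\beta^d=e^{-D}$. Therefore $W_T\ge e^{-D-1/2}$. By Markov's inequality, with probability at least $1-\delta/4$, we have $\sum_t\bar I_t\le\Gamma+\frac12$.

We next verify \eqref{eq:quart}. Condition on the history before the $M$ draws of round $t$. The half-line $V=\{z:\pi_t(g_p(\theta)\le z)<1/4\}$ satisfies $\pi_t(g_p(\theta)\in V)\le1/4$. If the median $s_p$ lies in $V$, then more than half of the drawn gaps do. By Hoeffding's inequality this has probability at most $e^{-M/8}$. The other side is symmetric, and there are at most $mn/2$ matched pairs. So \eqref{eq:quart} fails with probability at most $mne^{-M/8}\le\delta/4$.

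Assume \eqref{eq:quart}. If $v_p\ge0$, every $\theta$ with $g_p(\theta)\le s_p$ satisfies $h(g_p(\theta)-s_p,v_p)\ge h(0,v_p)$, by the monotonicity in Lemma~\ref{lem:h}. If $v_p<0$, the same holds for every $\theta$ with $g_p(\theta)\ge s_p$. In both cases these $\theta$ have $\pi_t$-mass at least $1/4$. Thus $I_t^0\le4\bar I_t$, and
\begin{equation}\label{eq:B}
\sum_tI_t^0\le4\Gamma+2.
\end{equation}

\paragraph{From matched pairs to all pairs.}
For fixed $\theta$, the weights $Y_p(\theta)$ are deterministic. Apply Lemma~\ref{lem:match} to the $m$ independent matchings, and then use Markov's inequality and a union bound. With probability at least $1-\delta/4$,
\begin{equation}\label{eq:C}
\frac{m(n-1)}8\,\avg_pY_p(\theta)\le\sum_t\sum_{p\in Q_t}Y_p(\theta)+\Gamma\qquad\text{for all }\theta\in\mathcal N.
\end{equation}

\paragraph{Conclusion of the proof.}
All the events above hold together with probability at least $1-\delta$. For self-scoring, the first claim of Lemma~\ref{lem:block} and \eqref{eq:A}--\eqref{eq:C} give
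\[
\avg_p\ nY_p(\tilde\theta)\le C\,\Gamma/m.
\]
For fixed scoring, the second claim of Lemma~\ref{lem:block}, \eqref{eq:A} and \eqref{eq:C} give the same bound with $Ce^{2\epsilon}$.

We have $\lambda\ge K/(2J)\ge k/(3n)$ and $\sigma(-|z|)\ge e^{-|z|}/2$. Hence $n\rho(g_p^*)\ge\frac13\min\{k,ne^{-|g_p^*|}\}$, which proves \eqref{eq:inst} for $\tilde\theta$. To pass to $\hat\theta$, use
\[
\varphi(g_p(\hat\theta)-g_p^*)\le2\varphi(g_p(\tilde\theta)-g_p^*)+8/(mn)^2.
\]
The weights are at most $n$, so the last term contributes at most $4/m$.

Finally, every gap lies in $[-\Delta,\Delta]$. Thus every weight is at least $\min\{k,ne^{-\Delta}\}$, and $\Err_2\le\max\{1,4\Delta^2\}\,\Err$. This gives \eqref{eq:worst}. \qed

\subsection{Proof of Proposition~\ref{prop:pl}}

Let $L$ be the negative log-likelihood of all rankings. For fixed $\theta$, we have $\E e^{-(L(\theta)-L(\theta^*))/2}=\prod_iA_i$, where $A_i$ is the Hellinger affinity between the laws of $\tau_i$ under $\theta$ and $\theta^*$. Passing to a function of the data cannot decrease the affinity. So, for every matching $\mathcal M$ of prompt $i$,
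\[
A_i\le\prod_{p\in\mathcal M}\big(1-h(g_p(\theta),g_p^*)\big).
\]
Take logarithms, average over the matchings with $J$ pairs, and apply Lemma~\ref{lem:h}. This gives $-\sum_i\log A_i\ge mJe^{-\Delta}\Err_2(\theta)/40$. Hence, with probability at least $1-\delta$,
\[
\frac{mJe^{-\Delta}}{40}\,\Err_2(\theta)\le\tfrac12\big(L(\theta)-L(\theta^*)\big)+\Gamma\qquad\text{for all }\theta\in\mathcal N.
\]
Moving $\theta$ by at most $\eta$ changes each of the at most $mn$ terms of $L$ by at most $2/(mn)$. Apply the display to a net point $\tilde\theta$ within $\eta$ of $\theta_{\rm PL}$. Then use $J\ge n/3$ and $\Err_2(\theta_{\rm PL})\le2\Err_2(\tilde\theta)+8/(mn)^2$. \qed

\section{Lower Bound Analysis}\label{app:lower}

We use the van Trees inequality \citep{gl} in the following form. Suppose that an observation takes finitely many values, with positive probabilities that are smooth in $\theta\in[-\frac12,\frac12]^{d'}$. Suppose that its Fisher information matrix has trace at most $F$ at every $\theta$. Under the prior $\prod_j2\cos^2(\pi\theta_j)$, every estimator then satisfies
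\begin{equation}\label{eq:vt}
\frac1{d'}\,\E\|\hat\theta-\theta\|_2^2\ge\frac{d'}{F+4\pi^2d'}\ge c\min\Big\{1,\frac{d'}F\Big\}.
\end{equation}
For a randomized procedure we apply this given the seed and then average. By the chain rule, $F$ may be taken to be $m$ times a uniform bound on the trace for one prompt, given the earlier observations.

In parts (a)--(c), take $\Theta=[-\frac12,\frac12]^d$. The reward $r_{\rm est}=r_0$ does not depend on $\theta^*$ and has $\epsilon\le1$, so supplying it changes nothing. We also use $J(n-J)\ge\frac12\binom n2$.

\subsection{Proof of Theorem~\ref{thm:lower}(a) and (b)}

Split the prompts as evenly as possible into $d$ types. A prompt of type $j$ has $n-J$ \emph{high} responses of reward $\alpha_0$ and $J$ \emph{low} responses of reward $-\alpha_0+\frac12+\theta_j$. The gap $G$ between the two groups lies in $[\Delta-1,\Delta]$. Each type has at least $m/(2d)$ prompts, and at least half of the pairs join a high and a low response. Since $|\hat\theta_j-\theta^*_j|\le1$,
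\[
\Err(\hat\theta)\ge\frac{\|\hat\theta-\theta^*\|_2^2}{4d}.
\]

Generate a ranking from the top. When $H$ high and $H'$ low responses remain, the next response is low with probability $q=H'/(H'+He^G)$. It is uniform within its group. This stage has Fisher information $q(1-q)$ about $\theta_j$. The information in the ranking is therefore the expected sum of $q$ over the stages at which a high response is chosen.

Each value of $H$ occurs at no more than one such stage, and there $q\le x/(x+H)$ with $x=ne^{-G}$. So the information is at most
\[
\sum_{H=1}^n\frac{x}{x+H}\le x\min\{\log(1+e^G),\ 1+\log n\}\le ne^{1-\Delta}\big(1+\min\{\Delta,\log n\}\big).
\]
Now \eqref{eq:vt} with $d'=d$ proves (a).

The winner alone has information at most $q\le e^{-G}$, because $H'\le H$ at the first stage. A pair chosen in advance has information $0$ or $\sigma'(G)\le e^{-G}$. In both cases we may take $F=me^{1-\Delta}$, which proves (b). \qed

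\subsection{Proof of Theorem~\ref{thm:lower}(c)}

Let $R=\lfloor d/J\rfloor$ and $d'=RJ\ge d/2$. We use $d'$ coordinates, indexed as $\theta_{ja}$ with $j\le R$ and $a\le J$, and norms below refer to these coordinates. Split the prompts as evenly as possible into $R$ types. A prompt of type $j$ has $J$ responses with rewards $\theta_{j1},\dots,\theta_{jJ}$ and $n-J$ responses with reward $0$.

Each type has at least $m/(2R)$ prompts. In a prompt of type $j$, the gap equals $\pm\theta_{ja}$ on at least a fraction $1/(2J)$ of the pairs. Hence $\Err(\hat\theta)\ge\|\hat\theta-\theta^*\|_2^2/(4d')$. By \eqref{eq:vt}, it suffices to bound the trace for one prompt by $Ck\log^2n$.

Condition on the seed and the earlier outputs. The current output $Z$ is then a function of the current clocks. It takes at most $(n^2+1)^k\le n^{3k}$ values. Write the clock of response $a\le J$ as $e^{-\theta_{ja}}E_a$, where the $E_a$ are independent standard exponentials. The score vector of the clocks is $(1-E_a)_{a\le J}$, and the score of $Z$ is its conditional mean given $Z$.

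Write $E_a-1=U_a+V_a$, where $U_a$ and $V_a$ are the centered versions of $\min\{E_a,\log n\}$ and $(E_a-\log n)_+$. Then $\E\|V\|_2^2\le2J/n\le1$. The trace is therefore at most
\[
2+2\,\E\big\|\E[U\mid Z]\big\|_2^2.
\]

We have $|U_a|\le\min\{\log n,\,E_a+1\}$. For $|t|\le\frac12$, Taylor's theorem gives
\[
\E e^{tU_a}\le1+\tfrac{t^2}2\,\E\big[(E_a+1)^2e^{(E_a+1)/2}\big]\le1+Ct^2.
\]
For $|t|>\frac12$, we have $\log\E e^{tU_a}\le|t|\log n\le2t^2\log n$. So there is an absolute constant $C_0$ with $\log\E e^{\langle w,U\rangle}\le C_0\|w\|_2^2\log n$ for all $w\in\mathbb R^J$. By Jensen's inequality,
\[
\big\langle w,\E[U\mid Z=z]\big\rangle\le\log\E\big[e^{\langle w,U\rangle}\mid Z=z\big]\le C_0\|w\|_2^2\log n+\log\frac1{\Pr(Z=z)}.
\]
Optimizing over $w$ gives
\[
\big\|\E[U\mid Z=z]\big\|_2^2\le4C_0\log n\cdot\log\frac1{\Pr(Z=z)}.
\]
Average over $z$. The entropy of $Z$ is at most $3k\log n$, so the trace is at most $2+24C_0k\log^2n$, as required. \qed

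\subsection{Proof of Theorem~\ref{thm:lower}(d)}

Let $R=\lfloor\frac18\log_2m\rfloor$, $\kappa=\sqrt{R/(2m)}$ and $\Theta=[0,1]$. Fix a smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. For $0\le l<2^R$ and $j\le R$, let $\xi_j(l)=\pm1$ encode the $j$th binary digit of $l$. Split the prompts as evenly as possible into $R$ types. In type $j$, the two responses have rewards
\[
\kappa\sum_{l=0}^{2^R-1}\xi_j(l)\,\chi(2^R\theta-l)\qquad\text{and}\qquad0.
\]
These rewards and their first two derivatives are $O(\kappa4^R)=O(\kappa m^{1/4})$, which is at most $1$ for large $m$.

Draw $l$ uniformly and set $\theta^*=l2^{-R}$. The true gap in type $j$ is $\kappa\xi_j(l)$, and these signs are independent and uniform. Only the at most $2m/R$ prompts of type $j$ depend on the $j$th sign. The Kullback--Leibler divergence between its two values is thus at most
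\[
\frac{2m}R\,\kappa\tanh\frac\kappa2\le\frac12.
\]
By Pinsker's inequality, every estimator fails to recover this sign with probability at least $1/4$. When it fails, its gap error on type $j$ is at least $\kappa$. Hence $\E\,\Err(\hat\theta)\ge\kappa^2/4=R/(8m)$. \qed

\end{document}
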